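# Large Cylinder Intersections Contain Unique Intersections: Number-on-Forehead Density Increments for Any Fixed Number of Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Zhang proved by a density increment argument that a large rectangle cannot be $0$-monochromatic for multi-party unique-disjointness. They suggested that such arguments might reach the number-on-forehead (NOF) model. We prove three NOF results.

- For every fixed $k\ge3$ there is $\epsilon_k>0$ such that, for large $n$, a cylinder intersection containing a $2^{-n^{\epsilon_k}}$ fraction of the disjoint inputs contains an input with exactly one common element. Hence certifying disjointness under the unique-intersection promise takes $n^{\epsilon_k}$ bits. To our knowledge, no superlogarithmic bound was known.
- For three parties we prove a corruption bound with threshold $2^{-\Omega(n^{1/3})}$. The exponent $1/3$ is optimal for independent random sets of density $n^{-1/3}$.
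- For three parties whose pairwise intersections have size at most $s$, where $\log\log n\le s\le n^{1/3}$, certifying disjointness under the promise takes $\Theta(s)$ bits.

## 1 Introduction

In the NOF model [CFL83] there are $k$ inputs $x_1,\dots,x_k\subseteq[n]$, and party $j$ sees all of them except $x_j$. Rectangles are replaced by *cylinder intersections*. These are sets $C_1\cap\dots\cap C_k$ where membership in $C_j$ does not depend on $x_j$. Write $X=|x_1\cap\dots\cap x_k|$. Unique-disjointness asks the parties to separate the no instances $D_0=\{X=0\}$ from the yes instances $D_*=\{X=1\}$.

For two parties, every rectangle with many no instances contains yes instances [BFS86, Raz92, KW15]. This fact underlies lower bounds for nondeterministic protocols and extended formulations. Yang and Zhang [YZ23, Theorem 1.1] proved a $k$-party number-in-hand version by a density increment argument. They remarked that their method meets no evident barrier in the NOF model.

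Several strong NOF bounds are known. Sherstov [She14] proved a randomized bound of $\Omega(\sqrt n/2^kk)$, improving on [LS09, CA08]. Without the promise, Rao and Yehudayoff [RY15] proved a deterministic bound of $\Omega(n/4^k)$, and Gavinsky and Sherstov [GS10] proved polynomial nondeterministic bounds.

None of these results excludes a cylinder intersection that avoids $D_*$ and contains an $n^{-2}$ fraction of $D_0$. They rest on discrepancy, and the following example, familiar from quantum communication [dW03], shows the obstacle. The function $((X-1)/n)^2$ takes values in $[0,1]$, vanishes on $D_*$, and equals $n^{-2}$ on $D_0$. It is also a signed combination of rectangles of total weight at most $4$. So it obeys every discrepancy bound that a cylinder intersection obeys, up to a factor $4$. The corruption method avoids this obstacle, but for unrestricted NOF protocols it has given only $\Omega(\log n)$ for disjointness [BPSW06].

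### 1.1 Our results

Let $\mu_\theta$ be the distribution in which each element joins each set independently with probability $\theta$. Thus $\mu_{1/2}$ is uniform. Our first result is the NOF counterpart of Yang and Zhang's theorem.

**Theorem 1.1.** For every $k\ge3$ there is $\epsilon_k=2^{-O(k2^k)}$ such that the following holds for all large $n$ and all $\theta\in[n^{-1/k},1/2]$. If $C$ is a cylinder intersection with $\mu_\theta(C\mid D_0)\ge2^{-n^{\epsilon_k}}$, then $C\cap D_*\ne\emptyset$.

By *nondeterministic complexity* we mean the logarithm of the least number of cylinder intersections that avoid the yes instances and cover the no instances. Theorem 1.1 shows that it is at least $n^{\epsilon_k}$.

For three parties we prove a robust statement and determine the exponent.

**Theorem 1.2.** Let $k=3$. For every $\epsilon>0$ there is $\gamma>0$ such that, for all large $n$, all $\theta\in[n^{-1/3},1/2]$ and all cylinder intersections $C$,
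$$\mu_\theta(C\mid D_*)\ \ge\ (1-\epsilon)\,\mu_\theta(C\mid D_0)-2^{-\gamma n^{1/3}}.$$

At $\theta=n^{-1/3}$ the exponent cannot be improved. Indeed, the cylinder $\{x_1\cap x_2=\emptyset\}$ lies inside $D_0$ and has measure at least $4^{-n^{1/3}}$. We also deduce that three-party disjointness has distributional complexity $\Theta(n^{1/3})$ under this product distribution (Corollary 5.1). This is a three-party analogue of the $\Omega(\sqrt n)$ bound of Babai, Frankl and Simon [BFS86].

Our last result concerns sparse inputs.

**Theorem 1.3.** Let $k=3$ and $\log\log n\le s\le n^{1/3}$. Under the additional promise that all pairwise intersections have size at most $s$, unique-disjointness has nondeterministic complexity $\Theta(s)$.

### 1.2 Our techniques

The projection of [YZ23] merges sub-rectangles. Merging cylinder intersections creates new points, so we use a different density function. Its maximizer gives a distribution $\nu$ on $C\cap D_0$ whose marginals are *spread*: no simpler structure carries much more than its share of them.

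We multiply these marginals together to obtain a measure $\kappa$. Since $C$ is a cylinder intersection, $\kappa$ is supported on $C$. Spreadness bounds the mean of $X(X-1)$ under $\kappa$ from above. A reflection in the plane (Fact 2.2) turns such upper bounds into lower bounds, which shows that the mean of $X$ is large. The inequality
$$\mathbf 1[X=1]\ \ge\ X-X(X-1)\tag{1}$$
then produces a yes instance.

**Connections to the Kelley–Meka method.** Kelley, Lovett and Meka [KLM24], building on [KM23], introduced the use of spread marginals to find new points in a three-party cylinder intersection. They applied it to an algebraic function. We follow that plan, and in Lemma 4.4 we use the operator-norm argument of Kelley and Lyu [KL25]. The reflection takes the place of their spectral positivity step, and it also works for hypergraphs. Wang, Wu and Yang [WWY26] used related tools to prove a corruption bound for a different problem.

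**Connections to lifting theorems and information complexity.** We fix coordinates until each input is blockwise dense, as in [GLMWZ16]. In Section 4 spreadness comes from an inequality between mutual informations. The link between such inequalities and hypercontractivity is known [CC09, Nai14].

Sections 3 and 4 are independent, and Section 4 is the easier one to read first.

## 2 Preliminary

We identify sets with binary strings. Entropy $\mathcal H$, mutual information $\mathcal I$ and divergence $\mathrm{KL}$ use natural logarithms. For a measure $P$ we write $P(\phi)=\sum_xP(x)\phi(x)$.

**Fact 2.1.** Let $\nu,\pi$ be distributions and let $E$ be an event.

1. $\nu(\phi)-\mathrm{KL}(\nu\|\pi)\le\ln\pi(e^\phi)$.
2. $\nu(E)\ln(1/\pi(E))\le\nu(E)\,\mathrm{KL}(\nu(\cdot\mid E)\|\pi)\le\mathrm{KL}(\nu\|\pi)+1$.
3. Both $2(\nu(E)-\pi(E))^2$ and $(\sqrt{\nu(E)}-\sqrt{\pi(E)})^2$ are at most $\mathrm{KL}(\nu\|\pi)$.
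4. If $\pi$ is a product, the divergences of the coordinate marginals sum to at most $\mathrm{KL}(\nu\|\pi)$.

**Fact 2.2 (Reflection).** For real $f$, let $\psi(f)=(\sqrt3/2,\ f/2)$. Let $\mathsf R=2\psi(1)\psi(1)^{\top}-\mathrm{Id}$, an orthogonal map. Then
$$\langle\psi(f),\psi(f')\rangle=\frac{3+ff'}4,\qquad\langle\psi(f),\mathsf R\psi(g)\rangle=\frac{3+3f+3g-fg}8.$$

The first expression has nonnegative coefficients, while the second has a negative coefficient on $fg$. Cauchy–Schwarz will therefore turn upper bounds on $ff'$ and $gg'$ into a lower bound on $fg$.

Let $\sigma_\theta$ be the law of $k$ independent $\theta$-biased bits conditioned on not all being $1$. Then $\mu_\theta(\cdot\mid D_0)=\sigma_\theta^n$.

**Fact 2.3 (Marking).** Let $\rho\le\theta\le1/2$ and $q\le2^{-k}$. Then $\sigma_\theta\ge2^{-k}\sigma_\rho$ pointwise, so $\sigma_\theta^n$ can be sampled as follows. Mark each coordinate independently with probability $q$. Draw the marked coordinates from $\sigma_\rho$, and the others from a fixed distribution that avoids the all-ones pattern.

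## 3 Nondeterministic lower bound for multi-party unique-disjointness

In this section $k$ is fixed, hidden constants depend on $k$, and $n$ is large. Put $M=2^k-2$ and $B=100\cdot2^k$.

**Theorem 3.1.** Suppose $\lambda:=n\rho^k\in[4^{-k-4},4^{-k-2}]$, and let $c=\rho^{-1/(2B^M)}$. Every cylinder intersection $C$ with $\mu_\rho(C\cap D_0)\ge e^{-c}$ meets $D_*$.

*Proof of Theorem 1.1.* Let $\rho=n^{-1/k}$ and $\epsilon_k=1/(2kB^M)$, so that $c=n^{\epsilon_k}$. Apply Fact 2.3 with $q=4^{-k-3}$. The number of marked coordinates is within a factor $2$ of $qn$, except with probability $e^{-\Omega(n)}$. So we can fix such a marked set, and the values of the unmarked coordinates, in a way that leaves $C$ with probability at least $2^{-c-1}$.

On the marked coordinates $\mu_\rho(D_0)\ge1/2$. Since $2^{-c-2}\ge e^{-c}$, Theorem 3.1 gives a point of $C$ with exactly one common element among the marked coordinates. The unmarked coordinates add no common element. ∎

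### 3.1 Key definitions and lemmas

List the nonempty proper subsets of $[k]$ as $J_1,\dots,J_M$ in order of size, with $J_u=\{u\}$ for $u\le k$. For $0\le s\le M$ let $\eta_s=\rho^{1/(2B^s)}$. Thus $\eta_{s-1}=\eta_s^B$ and $c=1/\eta_M$. Set
$$\alpha_s=\eta_s\ \ (s<M),\qquad\alpha_M=1-\sum_{s<M}\alpha_s,\qquad w_s=\sum_{i<s}\alpha_i\in[\eta_{s-1},2\eta_{s-1}].$$

**Definition 3.2 (Density function).** A *restriction* fixes all inputs outside a set $I\subseteq[n]$. Let $\mu$ be $\mu_\rho$ on $I$, and let $S$ be the set of inputs on $I$ that complete to a point of $C\cap D_0$. A *chain* is a sequence of distributions
$$P_0=\mu,\qquad P_s(x)=p_s(x_{J_s})\,P_{s-1}(x)\quad(1\le s\le M),$$
where each $p_s$ is nonnegative. Its *density* is $2^{-\alpha_0(n-|I|)}\Lambda$, where
$$\Lambda=\sum_{x\in S}\prod_{s=0}^MP_s(x)^{\alpha_s}.$$

The maximum density is attained. To see this, take a limit $(\bar P_s)$ of a maximizing sequence. Let $p_s$ be the ratio of the $J_s$-marginals of $\bar P_s$ and $\bar P_{s-1}$, or $0$ where this is undefined. Then $\mu p_1\cdots p_s\le\bar P_s$, with equality wherever all the $\bar P_i$ are positive. Normalizing can only increase $\Lambda$.

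Fix a restriction and a chain of maximum density. Define the distribution
$$\nu=\Lambda^{-1}\mathbf 1_S\prod_sP_s^{\alpha_s}.$$

**Lemma 3.3 (Projection lemma).**

(a) $\mathrm{KL}(\nu\|P_s)\le c/\alpha_s$ for all $s$, and $|I|=(1-o(1))n$.

(b) For nonnegative functions $h_s(x_{J_s})$ and $\Pi_s=h_1\cdots h_s$, we have $\nu\big(\prod_{s\ge1}\Pi_s^{\alpha_s}\big)\le\prod_{s\ge1}P_s(\Pi_s)^{\alpha_s}$.

(c) For nonnegative $\phi(x_{J_i})$, we have $\prod_{s\ge i}P_s(\phi)^{\alpha_s}\le\nu(\phi)^{1-w_i}$.

(d) If $i\le s$ and the event $E$ depends only on $x_{J_i}$, then $|P_s(E)-\nu(E)|\le\eta_{s-1}^{1/4}$.

(e) $\nu(T\subseteq x_u)\le(2\rho)^{|T|}$ for all $u\in[k]$ and $T\subseteq I$.

*Proof.* (a) The constant chain with $I=[n]$ has density at least $e^{-c}$, and $\Lambda\le1$ by Hölder's inequality. Hence $n-|I|\le2c/\eta_0=o(n)$, and $\sum_s\alpha_s\mathrm{KL}(\nu\|P_s)=\ln(1/\Lambda)\le c$.

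(b) If some $P_s(\Pi_s)$ is zero, the left side is zero. Otherwise the distributions $\Pi_sP_s/P_s(\Pi_s)$ form a chain, and the inequality says that this chain is no denser than ours.

(c) Apply (b) with $h_i=1+t\phi$ and all other $h_s=1$. This is allowed for small $t$ of either sign, and equality holds at $t=0$. Comparing derivatives gives $\sum_{s\ge i}\alpha_sP_s(\phi)=(1-w_i)\nu(\phi)$. Now use the AM–GM inequality.

(d) Taking $h_i=\mathbf 1_E$ in (b) gives
$$\sum_{s\ge i}\alpha_s\ln\frac{\nu(E)}{P_s(E)}\le w_i\ln\frac1{\nu(E)}.$$
Multiply by $\nu(E)$ and add the same inequality for the complement of $E$. Fact 2.1(3) yields $2\alpha_s(\nu(E)-P_s(E))^2\le w_i\ln2\le2\eta_{s-1}$. This suffices because $\alpha_s\ge\eta_{s-1}^{1/B}$.

(e) Let $E=\{T\subseteq x_u\}$. Condition the chain on a value $a$ of all $k$ inputs on $T$. This gives a chain on $I\setminus T$, whose $\Lambda$-value is at most $2^{\alpha_0|T|}\Lambda$. Summing over the values $a$ consistent with $E$ and using Hölder's inequality,
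$$\nu(E)\le2^{\alpha_0|T|}\sum_a\prod_sP_s(a)^{\alpha_s}\le2^{\alpha_0|T|}\prod_sP_s(E)^{\alpha_s}.$$
For $s<u$ we have $P_s(E)=\rho^{|T|}$. Applying (c) to the other factors gives $\nu(E)^{w_u}\le2^{\alpha_0|T|}\rho^{w_u|T|}$. Finally, $w_u\ge\alpha_0$. ∎

We next describe the marginals of $\nu$ by bounded weights.

**Lemma 3.4 (Weight lemma).** There are nonnegative functions $\omega_i(x_{J_i})$, for $1\le i\le M$, with the following properties. Here $G_i=\{\omega_i>0\}$ and $G_{<i}=\bigcap_{l<i}G_l$.

- **(W1)** $\omega_i\le\exp(\eta_{i-1}^{-2})$, and $\mu(x_{J_i})\prod_{J_l\subseteq J_i}\omega_l=\nu(x_{J_i})\mathbf 1_{G_i}$.
- **(W2)** $\nu(G_{<i}\mid x_{J_i})\ge1-\eta_{i-1}^{3/2}$ for all $x_{J_i}\in G_i$.
- **(W3)** $\nu(G_i)\ge1-\eta_i^3$, and $p_i=(1\pm\eta_i^3)\omega_i$ on $G_i$.

We write $\kappa_i=\mu\,\omega_1\cdots\omega_i$. The weights are built one at a time in Section 3.3, using two counting lemmas.

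**Definition 3.5 (Pattern).** A *pattern* $H$ is a finite family of nonempty sets of vertices, called *faces*, that is closed under nonempty subsets. Each vertex has a *type* in $[k]$. The vertices of a face $e$ have distinct types, which form a set $J_{i(e)}$. We call $i(e)$ the *index* of $e$. Each vertex $v$, of type $u$ say, carries a function $\chi_v:\{0,1\}^I\to[0,n^2]$ with $\nu(\chi_v(x_u))\le1$. By default $\chi_v=1$.

Assign independent $\rho$-biased subsets of $I$ to the vertices. The *weight* of a face $e$ is $\omega_{i(e)}(x_e)$, multiplied by $\chi_v$ if $e=\{v\}$. Let $Z(H)$ be the expected product of all weights. We call $H$ *thin* if every face $e$ satisfies
$$\sum_{f\in H,\ f\supseteq e}2^{k\,i(f)}\le\eta_{i(e)-1}^{-1/4}.$$

In particular, $H$ is thin if each face of index $i$ lies in $O(\eta_i^{-3M})$ faces.

### 3.2 Counting lemmas

Throughout this subsection, assume (W1) and (W2) for $i\le s$, and (W3) for $i<s$. All patterns have indices at most $s$.

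**Lemma 3.6 (Upper counting).** Every thin pattern satisfies $Z(H)\le\exp\big(\sum_{e\in H}\eta_{i(e)-1}^{1/3}\big)$.

*Proof.* We induct on $\sum_e2^{k\,i(e)}$. If all faces are single vertices, then $Z(H)\le1$ by (W1). Otherwise let $e$ be a face of largest index, which we may assume is $s$. No other face contains $e$. Put $\eta=\eta_{s-1}$ and $w=w_s$.

Fix the sets assigned to the vertices outside $e$. For each proper subface $e'\subset e$, of index $i$, let $t_i(x_{J_i})$ be the product of the weights of the faces $f\not\subseteq e$ with $f\cap e=e'$. If $e'=\{v\}$, include $\chi_v$ in $t_i$. For the remaining $i<s$ let $t_i=1$. Write $T_i=t_1\cdots t_i$ and $T_0=1$. Let $W$ be the product of the weights of the faces disjoint from $e$. By (W1),
$$Z(H)=\mathbb E\big[W\cdot\nu(\mathbf 1_{G_s}T_{s-1})\big].$$

Define $\phi=\mathbf 1_{G_s}\prod_{0\le i<s}T_i^{\alpha_i/w}$. Then
$$\mathbf 1_{G_s}T_{s-1}=\phi\prod_{1\le i<s}t_i^{w_i/w}.$$
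The faces contributing to $t_i$ have index above $i$, so thinness gives
$$t_i\le n^2\exp(\eta_{i-1}^{-1/4}\eta_i^{-2})\le\exp(\eta_{i-1}^{-1/3}).$$
Also $w_i/w\le2\eta_{i-1}/\eta_i$. Hence $\mathbf 1_{G_s}T_{s-1}\le e^{O(\sqrt\eta)}\phi$.

Apply Lemma 3.3(b) with $h_i=\mathbf 1_{G_i}t_i$ for $i<s$, with $h_s=\phi/T_{s-1}$ (where $0/0=0$), and with $h_i=1$ for $i>s$. Its left side is $\nu(\mathbf 1_{G_{<s}}\phi)$, which is at least $(1-\eta^{3/2})\nu(\phi)$ by (W2). On its right side, use (W3) for $i<s$ and Lemma 3.3(c) for $i\ge s$. We get
$$(1-\eta^{3/2})\,\nu(\phi)\le\nu(\phi)^{1-w}\prod_{i<s}\big(e^\eta\kappa_i(T_i)\big)^{\alpha_i}.$$
Since $w\ge\eta$, this gives $\nu(\phi)\le e^{O(\sqrt\eta)}\prod_{i<s}\kappa_i(T_i)^{\alpha_i/w}$. By Hölder's inequality,
$$Z(H)\le e^{O(\sqrt\eta)}\max_{0\le i<s}\mathbb E[W\kappa_i(T_i)].$$

Extend $e$ by new vertices to a set $\hat e$ with one vertex of each type. Then $\mathbb E[W\kappa_i(T_i)]=Z(H_i)$, where $H_i$ consists of

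- the faces $f\in H$ such that $f\cap e$ is empty or has index at most $i$, and
- the subsets of $\hat e$ of index at most $i$.

This is a pattern. It omits $e$ and adds fewer than $2^k$ faces, all of index below $s$. An old face lying in an added face is a subface of $e$. So $H_i$ is thin and precedes $H$ in the induction. Its exponent in the lemma is smaller than that of $H$ by at least $\eta^{1/3}/2$, which pays for the factor $e^{O(\sqrt\eta)}$. ∎

For a face $e$, let $\langle e\rangle$ be the pattern formed by its nonempty subsets.

**Lemma 3.7 (Lower counting).** Let $\mathcal K$ be a pattern with at most one vertex of each type, and let $\eta_{s-1}^{1/3}\le\xi\le1$. If $Z(\langle e\rangle)\ge1-\xi$ for every $e\in\mathcal K$, then $Z(\mathcal K)\ge1-O(\xi)$.

*Proof.* We identify vertices with their types and induct on $|\mathcal K|$. There is nothing to prove if $\mathcal K$ is empty or its vertex set is a face. Otherwise take a minimal nonempty set $Q$ of vertices that is not a face, and distinct $a,b\in Q$.

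Let $\mathcal F$ be the set of faces containing $Q\setminus\{b\}$, let $\mathcal G$ be those containing $Q\setminus\{a\}$, and let $\mathcal A$ be those containing $\{a,b\}$. These families are disjoint, and the first two are nonempty. Let $f$ and $g$ be the products of the weights in $\mathcal F$ and $\mathcal G$, and let $W$ be the product of all other weights. We claim that
$$V:=\mathbb E\Big[W\cdot\frac{3+3f+3g-fg}8\Big]\le e^{O(\xi)}.\tag2$$
Here $\mathbb E[W]$, $\mathbb E[Wf]$ and $\mathbb E[Wg]$ are the values of $Z$ on smaller patterns. So (2) and induction give $Z(\mathcal K)=\mathbb E[Wfg]\ge9-8-O(\xi)$, as required.

*Removing the faces of $\mathcal A$.* We maintain a pattern covered by $N$ *cells*, each a copy of the vertex set of $\mathcal K$. Each cell has its own copies of the faces in $\mathcal F\cup\mathcal G$. The *value* of this configuration is the expected product of one factor $(3+3f+3g-fg)/8$ per cell and the weights of all other faces. Initially $N=1$ and the value is $V$.

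Process the sets $J_i\in\mathcal A$ in decreasing order of $i$. Let $r$ be an even integer in $[\eta_{i-1}^{-3},2\eta_{i-1}^{-3}]$. Write the current value as $\mathbb E[W_0A\Gamma]$, where

- $A$ is the product of the weights of the faces of type $J_i$,
- $W_0$ is the product for the faces whose type is a proper subset of $J_i$, and
- $\Gamma$ is the average of the remaining factors over the vertices with type outside $J_i$.

Since $J_i\not\supseteq Q\setminus\{a,b\}$, every copy of a face of $\mathcal F\cup\mathcal G$ contains such a vertex. By Hölder's inequality,
$$|\mathbb E[W_0A\Gamma]|\le\|A\|_\infty^{1/r}\ \mathbb E[W_0A]^{1-1/r}\ \mathbb E[W_0\Gamma^r]^{1/r}.\tag3$$
The last expectation is the value of a new configuration with $Nr$ cells. It is obtained by deleting the faces of type $J_i$, which are now maximal, and taking $r$ copies of the vertices with type outside $J_i$.

The number of cells containing a surviving face grows only if its type is a proper subset of $J_i$. So a face of index $l$ always lies in $O(\eta_l^{-3M})$ cells, and all these patterns are thin. A configuration has at most $2^kN$ faces. By (W1) and Lemma 3.6, the first two factors in (3) are at most $e^{O(\xi N)}$.

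It follows that $|V|\le e^{O(\xi)}|V_*|^{1/N}$, where $V_*$ is the final value and $N$ is the final number of cells.

*Reflecting.* The final configuration has one vertex of type $a$ and one of type $b$, and no face contains both. By Fact 2.2, the product of the cell factors is $\langle\bigotimes\psi(f),\bigotimes\mathsf R\psi(g)\rangle$. Average the first vector over $a$, together with the other weights involving $a$. Do the same for the second vector and $b$.

Cauchy–Schwarz now gives $V_*^2\le V_aV_b$. Here $V_a$ is obtained by deleting $b$, doubling $a$, and using the factor $(3+ff')/4$ in each cell, and $V_b$ is symmetric. Expanding the cell factors writes each of $V_a,V_b$ as a convex combination of numbers $Z(H)$, where $H$ is thin and has $O(N)$ faces. Lemma 3.6 gives $|V_*|\le e^{O(\xi N)}$, which proves (2). ∎

### 3.3 Proof of the weight lemma

Suppose $\omega_1,\dots,\omega_{s-1}$ satisfy (W1)–(W3). Put $J=J_s$, $\eta=\eta_{s-1}$ and $\xi=\eta^{1/4}$. Then $\nu(G_{<s})\ge1-\eta^2$, and $P_{s-1}=(1\pm\eta^2)\kappa_{s-1}$ on $G_{<s}$. Also $\mathrm{KL}(\nu\|P_{s-1})\le c/\eta$ and $c\le\eta^{-1/B}$. So Fact 2.1(2) shows, for every event $E$, that
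$$\kappa_{s-1}(E)\le\exp(-\eta^{-3/2})\quad\Longrightarrow\quad\nu(E)\le\eta^{1/3}.\tag4$$

Write the $J$-marginal of $\kappa_{s-1}$ as $\partial\cdot\mathrm{ext}$, where
$$\partial(x_J)=\mu(x_J)\prod_{J_i\subsetneq J}\omega_i,\qquad\mathrm{ext}(x_J)=\mathbb E_\mu\Big[\prod_{i<s,\ J_i\not\subseteq J}\omega_i\ \Big|\ x_J\Big].$$
Let $r=\lceil\eta^{-2}\rceil$. Gluing $r$ copies of $\{J_1,\dots,J_{s-1}\}$ along the proper subsets of $J$ gives a thin pattern $H$ with $Z(H)=\sum_{x_J}\partial\cdot\mathrm{ext}^r$. By Lemma 3.6,
$$\kappa_{s-1}(\mathrm{ext}>e^\xi)\le\exp\big(-\xi(r-1)+2^kr\eta^{1/3}\big)\le\exp(-\eta^{-3/2}).$$
The event that $\mathrm{ext}\le e^\xi$ and $\nu(x_J)>\exp(\eta^{-2})\,\partial$ has $\kappa_{s-1}$-measure at most $2\exp(-\eta^{-2})$. So (4) applies to both events.

Let $G'$ be the set of $x_J$ such that
$$0<\nu(x_J)\le\exp(\eta^{-2})\,\partial(x_J),\qquad\mathrm{ext}(x_J)\le e^\xi,\qquad\nu(G_{<s}\mid x_J)\ge1-\eta^{3/2}.$$
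By (4) and Markov's inequality, $\nu(G')\ge1-\xi$. Provisionally set $\omega_s=\mathbf 1_{G'}\,\nu(x_J)/\partial$. This satisfies (W1) and (W2).

Lemma 3.7, applied to $\{J_1,\dots,J_s\}$, gives $\nu(\mathbf 1_{G'}\mathrm{ext})\ge1-O(\xi)$. Since $\mathrm{ext}\le e^\xi$ on $G'$, we have $\mathrm{ext}=1\pm\sqrt\xi$ with $\nu$-probability $1-O(\sqrt\xi)$.

By Lemma 3.3(d), $P_s(G_{<s})\ge1-O(\xi)$, and the $J$-marginal of $\mathbf 1_{G_{<s}}P_s$ is within $O(\xi)$ of that of $\nu$ in $\ell_1$. So this marginal equals $(1\pm\sqrt\xi)\,\nu(x_J)$ with $\nu$-probability $1-O(\sqrt\xi)$. By the definition of a chain, it also equals $(1\pm\eta^2)\,p_s\cdot\partial\cdot\mathrm{ext}$.

Hence $p_s=(1\pm O(\sqrt\xi))\,\omega_s$ on a set $G_s\subseteq G'$ of $\nu$-measure $1-O(\sqrt\xi)$. Set $\omega_s$ to zero outside $G_s$. This preserves (W1) and (W2). It gives (W3) because $\sqrt\xi=\eta_s^{B/8}$. ∎

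### 3.4 Finding a unique intersection

*Proof of Theorem 3.1.* Let $\kappa=\kappa_M$. If $\kappa(x)>0$, then by (W1) any $k-1$ of the sets in $x$ extend to a point of $S$. Since $C$ is a cylinder intersection, $x$ completes to a point of $C$. The fixed coordinates contain no common element, because $S\neq\emptyset$. So it suffices to show $\kappa(X=1)>0$.

*Second moment.* For distinct $\ell,\ell'\in I$, Lemma 3.3(e) allows the vertex functions $\chi_u=\mathbf 1[\ell,\ell'\in x_u]/(2\rho)^2$. Lemma 3.6 then gives $\kappa(\ell,\ell'\in\bigcap_ux_u)\le2(2\rho)^{2k}$. Therefore
$$\kappa(X(X-1))\le2\cdot4^k\lambda^2\le\lambda/8.$$

*First moment.* Let $\bar\nu$ be $\nu$ conditioned on $\bigcap_iG_i$, an event of probability $1-o(1)$. Both $\nu$ and $\bar\nu$ have divergence $O(c/\eta_0)$ from $\mu$. By Fact 2.1(4), for at least half of the coordinates $\ell\in I$, both marginals at $\ell$ have divergence $O(c/(\eta_0n))=o(\rho^{k-1})$.

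Fix such an $\ell$. By Fact 2.1(3), for every $i$ the event $\ell\in\bigcap_{u\in J_i}x_u$ has probability $(1\pm o(1))\rho^{|J_i|}$ under both $\nu$ and $\bar\nu$. Take $\chi_u=\mathbf 1[\ell\in x_u]/\nu(\ell\in x_u)$. By (W1), $Z(\langle J_i\rangle)\ge1-o(1)$ for all $i$. Lemma 3.7 gives $\kappa(\ell\in\bigcap_ux_u)\ge(1-o(1))\rho^k$.

Thus $\kappa(X)\ge\lambda/3$. By (1), $\kappa(X=1)\ge\lambda/3-\lambda/8>0$. ∎

## 4 Corruption bound for three-party unique-disjointness

Here $k=3$, the inputs are $x,y,z$, and $\mu=\mu_\rho$. Hidden constants are absolute.

**Theorem 4.1.** Let $\delta>0$ be small enough, let $n\ge n_0(\delta)$, and suppose $\lambda:=n\rho^3\in[\delta,3\delta]$. Put $c=\delta^{20}/\rho$. Every cylinder intersection $C$ satisfies
$$\mu(C\mid D_*)\ge(1-O(\delta))\,\mu(C\mid D_0)-2e^{-c}.$$

*Proof of Theorem 1.2.* Sample $v\sim\sigma_\theta^n$ by Fact 2.3, with $\rho=n^{-1/3}$ and $q=2\delta$. Let $v^{(i)}$ be $v$ with coordinate $i$ overwritten by $111$. It is independent of whether $i$ is marked, so
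$$2\delta n\cdot\mu_\theta(C\mid D_*)=\mathbb E\,\big|\{i\text{ marked}:v^{(i)}\in C\}\big|.$$
Condition on the marked set $F$ and on the unmarked coordinates. Except with probability $2e^{-\delta^3n/2}$, we have $|F|=(1\pm\delta)2\delta n$. In that case Theorem 4.1 applies on $F$, and the conditional expectation is at least
$$|F|\big((1-O(\delta))\Pr[v\in C\mid F,v_{[n]\setminus F}]-2e^{-c}\big).$$
Now average, and take $\delta$ to be a small multiple of $\epsilon$. ∎

### 4.1 Key definitions and lemmas

Let $S=C\cap D_0$. For a distribution $P$, let $r(P)=P(C\cap D_*)/P(S)$. We have $\mu(D_0)\ge1/2$ and $\mu(D_*)/\mu(D_0)=\lambda/(1-\rho^3)$. So we may assume $\mu(S)\ge e^{-c}$ and $r(\mu)\le\lambda$, and must show that $r(\mu)\ge(1-O(\delta))\lambda$.

Let $m\in[1/\rho,2/\rho]$ be an even integer, and set
$$p=\frac m{m-1},\qquad\beta=\delta^7,\qquad K=\delta^{-8},\qquad L=\delta^{10}/\rho,\qquad d=\delta^7/\rho.$$
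Below, $u$ ranges over $x,y,z$.

**Definition 4.2 (Density function).** A *state* is a pair $(P,I)$, where $P$ is a distribution and $I\subseteq[n]$. We require that $P(S)>0$, that $x$ and $y$ are independent given $z$ under $P$, and that all inputs are constant outside $I$. Write $\nu=P(\cdot\mid S)$. The *density* of the state is $-\Phi$, where
$$\Phi=\mathrm{KL}(\nu\|\nu_x\times\nu_y\times\nu_z)+\frac1m\sum_u\Big(\mathrm{KL}(\nu_{u_I}\|\mu_{u_I})+\beta\sum_{i\notin I}(u_i+\rho)\Big)+K\ln\frac1{P(S)}+L\,r(P).$$

All terms are nonnegative. The state $(\mu,[n])$ has
$$\Phi\le(K+1)c+Lr(\mu)\le L(r(\mu)+2\delta^2)\le L.$$
The states with $P(S)\ge e^{-L/K}$ form a compact set on which $\Phi$ is continuous. So a state of maximum density exists, and we fix one. It satisfies
$$r(P)\le r(\mu)+2\delta^2,\qquad N:=|I|\ge n-\frac{Lm}{3\beta\rho}\ge(1-\delta^2)n.\tag5$$
Moreover, any two of the inputs have mutual information at most $L$ under $\nu$.

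**Lemma 4.3 (Projection lemma).**

(a) $|P(E)-\nu(E)|\le\delta^4$ for every event $E$ determined by $(x,z)$.

(b) $\nu(a(x)b(z))\le\|a\|_{L^p(\nu_x)}\|b\|_{L^p(\nu_z)}$ for all nonnegative functions $a,b$.

(c) $\nu(u_T=a)\le\mu(u_T=a)\exp(\beta|a|+7\beta\rho|T|)$ for all $u$, all $T\subseteq I$ and all $a\in\{0,1\}^T$.

Parts (a) and (b) also hold with $y$ in place of $x$.

We prove this lemma in Section 4.3. For the next one, let $x,y,z$ be independent samples from any three finite probability spaces. Call $f(x,z)\in[0,e^d]$ *spread* if $\mathbb E[f\,a(x)b(z)]\le\|a\|_p\|b\|_p$ for all nonnegative $a,b$.

**Lemma 4.4 (Counting lemma).** Let $f(x,z)$ and $g(y,z)$ be spread. Let $E$ be an event on $z$ of probability $\zeta$. Define
$$a(x)=\mathbb E_z[\mathbf 1_Ef],\quad b(y)=\mathbb E_z[\mathbf 1_Eg],\quad F(x,y)=\mathbb E_z[\mathbf 1_Efg],\quad\Gamma=\frac{3(\zeta+a+b)-F}8.$$
Each of these four functions has $L^m$ norm at most $e^{d/m}\zeta^{1-2/m}$.

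*Proof.* By duality, $\|\mathbb E_z[f(\cdot,z)h(z)]\|_m\le\|h\|_p$ for $h\ge0$, and likewise for $g$. So $\|a\|_m,\|b\|_m\le\zeta^{1/p}$. For fixed $y$,
$$\|F(\cdot,y)\|_m\le\|\mathbf 1_Eg(y,\cdot)\|_p\le e^{d/m}b(y)^{1/p}.$$
Hence $\|F\|_m\le e^{d/m}\|b\|_m^{1/p}\le e^{d/m}\zeta^{1-2/m}$.

Consider the functions of $z$ given by $U_x=\mathbf 1_E\,\psi(f(x,\cdot))$ and $V_y=\mathbf 1_E\,\mathsf R\psi(g(y,\cdot))$. By Fact 2.2, $\Gamma=\langle U_x,V_y\rangle$. Therefore
$$\mathbb E\,\Gamma^m=\big\langle\mathbb E\,U_x^{\otimes m},\mathbb E\,V_y^{\otimes m}\big\rangle\le\big(\mathbb E\langle U_x,U_{x'}\rangle^m\big)^{1/2}\big(\mathbb E\langle V_y,V_{y'}\rangle^m\big)^{1/2}.$$
We have $\langle U_x,U_{x'}\rangle=\frac34\zeta+\frac14\mathbb E_z[\mathbf 1_Ef(x,z)f(x',z)]$. The bound on $F$, applied with $g=f$, shows that its $L^m$ norm is at most $e^{d/m}\zeta^{1-2/m}$. The same holds for $\langle V_y,V_{y'}\rangle$. ∎

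### 4.2 Proof of Theorem 4.1

The fixed coordinates contain no common element, so we regard $x,y,z$ as subsets of $I$. Probabilities refer to $\nu$ unless stated otherwise.

**Intersection sizes.** Fix $T\subseteq I$. Lemma 4.3(c), Cauchy–Schwarz and the Chernoff bound give
$$\nu\Big(\big||u\cap T|-\rho|T|\big|>\delta^3\rho|T|\Big)\le e^{9\beta\rho|T|}\big(2e^{-\delta^6\rho|T|/3}\big)^{1/2}\le2e^{-\delta^6\rho|T|/7}.$$
If $|T|\ge\rho N/2$, this is at most $\exp(-\Omega(\delta^7/\rho))$. Now let $T$ be a function of one of the other two inputs. Comparing $\nu$ with the product of its marginals by Fact 2.1(2), we find that with probability $1-O(\delta^3)$,
$$|T|<\rho N/2\quad\text{or}\quad|u\cap T|=(1\pm\delta^3)\rho|T|.\tag6$$
In particular, with probability $1-O(\delta^3)$, each input has size $(1\pm\delta^3)\rho N$ and each pairwise intersection has size $(1\pm3\delta^3)\rho^2N$.

**Regular pairs.** Call $(x,z)$ *regular* if
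$$0<\nu(x,z)\le e^d\nu(x)\nu(z),\qquad P(x,z)=(1\pm\delta)\nu(x,z),\qquad P(z)=(1\pm\delta)\nu(z).$$
By Fact 2.1(2), Lemma 4.3(a) and Markov's inequality, this holds with probability $1-O(\delta^3)$. Let $f(x,z)=\nu(x,z)/(\nu(x)\nu(z))$ on regular pairs, and $f=0$ elsewhere. Define regular pairs $(y,z)$ and the function $g$ in the same way. By Lemma 4.3(b), $f$ and $g$ are spread with respect to $\nu_x,\nu_y,\nu_z$.

For each $T\subseteq I$ with $|T|\le2$, apply Lemma 4.4 to the event $T\subseteq z$. Call the resulting quantities $\zeta_T,a_T,b_T,F_T,\Gamma_T$. Lemma 4.3(c) gives $\zeta_T\le e^{16\beta}\rho^{|T|}$. Applied to the event $z_i=0$, it also gives $\zeta_i\ge(1-14\beta)\rho$.

So the four $L^m$ norms are at most $(1+\delta^4)\rho^{|T|}$. By Markov's inequality, the bounds
$$a_T(x),\ b_T(y),\ F_T(x,y),\ \Gamma_T(x,y)\ \le\ (1+\delta^3)\rho^{|T|}\quad\text{for all }|T|\le2\tag7$$
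fail with probability at most $4n^2e^{-\delta^3m/2}$ under $\nu_x\times\nu_y$. By Fact 2.1(2), they fail with probability $O(\delta^7)$ under $\nu$.

**Good coordinates.** Let $A(x)=\{i\in x:a_i(x)\ge(1-\delta)\rho\}$, and define $A'(y)$ likewise using $b_i$. We have
$$\sum_{i\in x}a_i(x)=\mathbb E_\nu\big[\,|x\cap z|\cdot\mathbf 1[(x,z)\text{ is regular}]\ \big|\ x\big].$$
By Markov's inequality, this is at least $(1-\delta^2)(1-3\delta^3)\rho^2N$ with probability $1-O(\delta)$. If also (7) holds and $|x|=(1\pm\delta^3)\rho N$, then
$$\delta\rho\,|x\setminus A(x)|\le\sum_{i\in x}\big((1+\delta^3)\rho-a_i(x)\big)\le(\delta^2+6\delta^3)\rho^2N.$$
Thus $|A(x)|\ge(1-2\delta)\rho N$ with probability $1-O(\delta)$, and the same is true of $A'(y)$.

By (6), with probability $1-O(\delta)$, both $y\cap A(x)$ and $x\cap A'(y)$ have size at least $(1-3\delta)\rho^2N$, while $|x\cap y|\le(1+\delta)\rho^2N$. In that case
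$$|A(x)\cap A'(y)|\ge(1-7\delta)\rho^2N.$$
Call $(x,y)$ *good* if $\nu(x,y)>0$ and these size bounds and (7) hold. This has probability $1-O(\delta)$.

Fix a good pair. For $i\in A(x)\cap A'(y)$,
$$F_i=3(\zeta_i+a_i+b_i)-8\Gamma_i\ge(1-10\delta)\rho.$$
Hence, by (1), (7) and $\lambda\le3\delta$,
$$\mathbb E_{z\sim\nu_z}\big[fg\,\mathbf 1[X=1]\big]\ge\sum_{i\in x\cap y}F_i-\sum_{i\ne j\in x\cap y}F_{\{i,j\}}\ge(1-O(\delta))\,\lambda\,F_\emptyset.\tag8$$

**Counting yes instances.** Let $\mathcal T$ be the set of triples in which $(x,y)$ is good and the other two pairs are regular. Then $\nu(\mathcal T)\ge1-O(\delta)$. Each pair in such a triple extends to a point of $C$, so $\mathcal T\subseteq C$. On $\mathcal T$,
$$P(x,y,z)=\frac{P(x,z)P(y,z)}{P(z)}=(1\pm4\delta)\,\nu(x)\nu(y)\nu(z)\,fg.$$
Summing (8) over the good pairs with weights $\nu(x)\nu(y)$ gives
$$P(\mathcal T\cap D_*)\ge(1-O(\delta))\,\lambda\,P(\mathcal T)\ge(1-O(\delta))\,\lambda\,P(S)\,\nu(\mathcal T).$$
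So $r(P)\ge(1-O(\delta))\lambda$. By (5) and $\lambda\ge\delta$, the same holds for $r(\mu)$. ∎

### 4.3 Proof of the projection lemma

Let $U$ be a random variable such that each $\Pr[U=j\mid x,y,z]$ is a function of $(x,z)$ times a function of $(y,z)$. Suppose that $U=j$ determines all inputs on a set $T_j\subseteq I$. Then $(P(\cdot\mid U=j),\,I\setminus T_j)$ is a state whenever $\nu(U=j)>0$.

Average $\Phi$ over these states with weights $\nu(U=j)$. The average of $r$ is at most $r(P)$. The average of $\ln(1/P(S))$ drops by $\mathrm{KL}(\nu_U\|P_U)$. The first two terms of $\Phi$ can be written as
$$-\mathcal H(x,y,z)+\frac1p\sum_u\mathcal H(u)+\frac1m\sum_u\mathbb E_\nu\Big[\ln\frac1{\mu(u_I)}+\beta\sum_{i\notin I}(u_i+\rho)\Big].$$
For $a\in\{0,1\}^T$, put $\ell(a)=\ln(1/\mu(a))-\beta|a|-\beta\rho|T|$. Since our state minimizes $\Phi$,
$$K\,\mathrm{KL}(\nu_U\|P_U)+\sum_u\Big(\frac1p\,\mathcal I(U:u)+\frac1m\,\mathbb E_\nu\,\ell(u_{T_U})\Big)\le\mathcal I(U:x,y,z).\tag9$$

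For (a), let $U=\mathbf 1_E$ and fix no coordinates. Then $2K(P(E)-\nu(E))^2\le\ln2$.

Next, take a function $\phi(x,z)\ge0$ with $\nu(\phi)>0$, and a set $T\subseteq I$. Let $W=(x_T,y_T,z_T)$. With probability $t\phi$, set $U=W$ and fix $T$. Otherwise set $U=\bot$ and fix nothing. Let $\nu'=\phi\nu/\nu(\phi)$, and let $\nu^W$ be $\nu'$ conditioned on $W$.

The outcome $\bot$ contributes $O(t^2)$ to each mutual information. Dividing (9) by $t\,\nu(\phi)$ and letting $t\to0$ gives
$$\mathbb E_{W\sim\nu'}\sum_u\Big(\frac1p\,\mathrm{KL}(\nu^W_u\|\nu_u)+\frac1m\,\ell(u_T)\Big)\le\mathbb E_{W\sim\nu'}\,\mathrm{KL}(\nu^W\|\nu).\tag{10}$$
The same holds for a function $\phi(y,z)$.

For (b), take $T=\emptyset$ and $\phi=a(x)b(z)$. By (10),
$$\ln\nu(\phi)=\nu'(\ln\phi)-\mathrm{KL}(\nu'\|\nu)\le\frac1p\Big(\nu'(\ln a^p)-\mathrm{KL}(\nu'_x\|\nu_x)+\nu'(\ln b^p)-\mathrm{KL}(\nu'_z\|\nu_z)\Big).$$
Now apply Fact 2.1(1).

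For (c), take $\phi=\mathbf 1[u_T=a]$ and $q=\nu(\phi)$. Let $v,v'$ be the other two inputs, and let $\mathcal H'$ denote entropy under $\nu'$. The right side of (10) is at most $\ln(1/q)+\mathcal H'(v_T)+\mathcal H'(v'_T)$.

On the left, the term for $u$ is at least $\frac1p\ln(1/q)+\frac1m\ell(a)$. For $v$, and likewise for $v'$,
$$\mathbb E\,\mathrm{KL}(\nu_v^W\|\nu_v)\ge\mathbb E_{\nu'}\ln\frac1{\nu(v_T)}\ge\mathcal H'(v_T),\qquad\mathbb E_{\nu'}\,\ell(v_T)\ge\mathcal H'(v_T)-3\beta\rho|T|.$$
The last bound uses Fact 2.1(1) and $\mu(e^{\beta|v_T|})\le e^{2\beta\rho|T|}$. Since $1/p+1/m=1$, the entropies cancel. This leaves $\ell(a)-6\beta\rho|T|\le\ln(1/q)$, which is (c). ∎

## 5 Tight bounds for sparse inputs

*Proof of Theorem 1.3.* For the lower bound, let $l=\lfloor s/2\rfloor$, use only $l^3$ coordinates, and take $\theta=1/l$. Both $D_0$ and $D_*$ have measure $1/e+o(1)$. Each pairwise intersection has mean $l$, so it exceeds $s$ with probability $e^{-\Omega(s)}$. A cylinder intersection containing no sparse yes instance therefore has $\mu_\theta(C\mid D_*)\le e^{-\Omega(s)}$. By Theorem 1.2, $\mu_\theta(C\mid D_0)\le e^{-\Omega(s)}$. So $e^{\Omega(s)}$ of them are needed to cover the sparse no instances.

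For the upper bound, given $W\subseteq[n]$, let
$$C_W=\{x\cap y\subseteq W\}\cap\{x\cap z\cap W=\emptyset\}\subseteq D_0.$$
In a sparse no instance, $x\cap y$ and $x\cap z$ are disjoint sets of size at most $s$. A uniformly random $W$ covers the instance with probability at least $4^{-s}$. There are at most $(n+1)^{2s}$ such pairs of sets, so $O(4^ss\log n)$ choices of $W$ cover all of them. ∎

**Corollary 5.1.** Under $\mu_\theta$ with $\theta=n^{-1/3}$, three-party NOF set-disjointness has distributional complexity $\Theta(n^{1/3})$ at error $1/3$.

*Proof.* For the upper bound, run the protocol of Håstad and Wigderson [HW07] on $x\cap y$ and $x\cap z$. With high probability these sets have size $O(n^{1/3})$.

For the lower bound, take $\epsilon=0.05$ in Theorem 1.2. Suppose a protocol sends at most $\gamma n^{1/3}/2$ bits and answers "disjoint" with probability $a$ on $D_0$. Summing over its leaves, it gives the same answer with probability at least $0.95a-o(1)$ on $D_*$. Its error is at least $(1-a+0.95a)/e-o(1)>1/3$. ∎

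### 5.1 Discussions and open problems

For $k\ge4$ we have proved only the monochromatic statement, and the exponent $\epsilon_k$ is very small. At $\theta=n^{-1/k}$, the cylinder $\{x_1\cap\dots\cap x_{k-1}=\emptyset\}$ shows that the exponent cannot exceed $1/k$. Is $1/k$ the truth for every $k$, as it is for $k=2$ and $k=3$?

Under the uniform distribution we do not know whether the exponent $1/3$ is optimal. Our results do not improve the worst-case randomized bound of [She14]. A version of Theorem 1.2 for $\theta=1/2$ with any exponent above $1/2$ would do so.
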